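\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\cE}{{\cal E}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{On generic chaining and the higher empirical moments of an arbitrary random vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $q>2$, let $X_1,...,X_N$ be arbitrary independent random vectors in $\R^n$ and let $\eps_i$ be random signs. We determine, up to constants that depend only on $q$, the expectation and all higher moments of $\sup_{|t| \leq 1} |\sum_i \eps_i |\inr{X_i,t}|^q|$ and, for integer $q$, of the injective norm of $\sum_i \eps_i X_i^{\otimes q}$. Three parameters suffice: the largest summand, a variance term, and moments of the sum in one direction at a time. For an i.i.d.\ sample this gives the uniform error of the empirical $q$-th moments of the marginals, up to the additive term caused by symmetrization. The proof is by chaining. It also shows that on a uniformly convex body of power type $r<q$, the corresponding Bernoulli process is governed by a linear multiplier process and a Sudakov type entropy bound.
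\end{abstract}

\section{Introduction} \label{sec:intro}
Our aim is to find how well a sample approximates the moments of order $q>2$ of all the one dimensional marginals of a measure, without assuming anything on the structure of that measure.

Throughout, $\varphi$ is one of the two functions $|x|^q$ and $|x|^q\,{\rm sgn}(x)$, $|\cdot|$ is the Euclidean norm and $B_2^n$ is its unit ball. For independent random vectors $X_1,...,X_N$ in $\R^n$, and independent random signs $\eps_i$ that are independent of them, set
\begin{align*}
\Delta & =\sup_{t \in B_2^n} \Big|\sum_{i=1}^N \big(\varphi(\inr{X_i,t})-\E \varphi(\inr{X_i,t})\big) \Big|,
\\
Z & =\sup_{t \in B_2^n} \Big|\sum_{i=1}^N \eps_i \varphi(\inr{X_i,t}) \Big|.
\end{align*}
When $q$ is an integer one may take $\varphi(x)=x^q$, and then $\Delta/N$ is the error of the empirical moment tensor in the injective norm. If the $X_i$ are copies of $X$ and $d_u=\sup_{t \in B_2^n}\|\inr{X,t}\|_{L_u}$, the usual symmetrization inequalities give
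\begin{equation} \label{eq:sym}
\|Z\|_{L_p} \sim \|\Delta\|_{L_p}+\sqrt{pN}\,d_q^q, \qquad 1 \leq p \leq N.
\end{equation}
We may therefore concentrate on $Z$. The basic estimate that requires no assumptions is due to Gu\'edon and Rudelson \cite{GR}.

\begin{Theorem} \label{thm:GR}
For $q \geq 2$, $N \geq 2$ and $x_1,...,x_N \in \R^n$,
$$
\E \sup_{t \in B_2^n} \Big|\sum_{i=1}^N \eps_i |\inr{x_i,t}|^q\Big| \lesssim_q \sqrt{\log N} \, \max_{i \leq N}|x_i| \sup_{t \in B_2^n} \Big(\sum_{i=1}^N |\inr{x_i,t}|^{2q-2}\Big)^{1/2}.
$$
\end{Theorem}

The logarithm is needed for repeated coordinate vectors. It is superfluous for a standard gaussian sample, for which the error is of the order of $\sqrt{nN}+n^{q/2}$. We call the latter the Bai--Yin rate, since for $q=2$ it is the rate of \cite{BY}. This leaves the following problem.

\begin{Question} \label{qu:main}
Which parameters of the distribution govern $Z$? In particular, what is necessary and sufficient for the Bai--Yin rate, and to what extent is $Z$ determined by the individual marginals?
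\end{Question}

Sufficient conditions have a long history. For $q=2$, Theorem \ref{thm:GR} is Rudelson's inequality \cite{Rud}. The logarithm was removed for log-concave measures in \cite{ALPT}, and under various moment assumptions in \cite{SV,MP,Tik}. Our starting point is the work of Mendelson and Paouris \cite{MP}. They proposed to understand such processes through chaining on coordinate projections, rather than through traces or non-commutative inequalities. They also showed, for unconditional log-concave measures, that weak domination of the marginals leads to a domination estimate for the quadratic process.

For $q>2$ the supremum is not an eigenvalue, so an approach of that kind is called for. Upper bounds under tail assumptions appear in \cite{GR,Men,ALPT,Zh}. Vershynin \cite{Ver} proved that $N \sim n^{q/2}$ points suffice if $|X| \lesssim \sqrt{n}$ and $d_{4q} \lesssim 1$. Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} found a dimension-free bound for subgaussian vectors, which is two-sided in the gaussian case. Estimators other than the empirical mean are studied in \cite{ORT}. To the best of our knowledge, no two-sided estimate valid for every measure was known for any $q>2$.

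Our main result is such an estimate. Fix $p \geq 1$ and put
$$
M=\big\|\max_{i \leq N}|X_i|^q \big\|_{L_p}.
$$
We assume that $M<\infty$, as otherwise $\|Z\|_{L_p}=\infty$. Let
$$
Y_i=X_i {\bf 1}_{\{|X_i|^q \leq 8M\}}, \qquad S(t)=\sum_{i=1}^N \eps_i |\inr{Y_i,t}|^q,
$$
and define
\begin{align}
\sigma & = \sup_{t \in B_2^n} \Big(\sum_{i=1}^N \E |Y_i|^2 |\inr{Y_i,t}|^{2q-2}\Big)^{1/2}, \label{eq:sigma}
\\
R & = \max_{0 \leq k<n} \ \inf_{{\rm codim}\, F \leq k} \ \sup_{t \in F \cap B_2^n} \|S(t)\|_{L_{p+\log(k+1)}}, \nonumber
\end{align}
where $F$ ranges over the linear subspaces of $\R^n$.

\vskip0.3cm
\noindent{\bf Theorem A.} For every $q>2$ there are constants $c_1,c_2>0$, depending only on $q$, such that for all $n$ and $N$, all $p \geq 1$ and all independent random vectors $X_1,...,X_N$ in $\R^n$ with $M<\infty$,
$$
c_1(M+\sigma+R) \leq \|Z\|_{L_p} \leq c_2(M+\sigma+R).
$$
\vskip0.3cm

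In both $\sigma$ and $R$ the supremum over $t$ is outside the expectation. Since the vectors are arbitrary, a linear change of variables extends the theorem to any ellipsoid.

The form of $R$ is modelled on the parameter introduced by Lata{\l}a and \'Swi\k{a}tkowski \cite{LS} for matrices with independent entries, with subspaces in place of sets of coordinates. Their conjecture was recently proved by Fang \cite{Fang} and Meller \cite{Mel} using the trace method, following the gaussian case \cite{LHY}. For tensors with i.i.d.\ entries see \cite{LP}.

The first consequence of Theorem A is that the logarithm in Theorem \ref{thm:GR} need only multiply the standard deviation in a single direction. The second describes the $\ell_2 \to \ell_q$ norm of any matrix with independent rows.

\begin{Corollary} \label{cor:khintchine}
Let $q>2$. For $x_1,...,x_N \in \R^n$ and $m=\min\{n,N\}$,
\begin{align*}
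\E \sup_{t \in B_2^n} \Big|\sum_{i} \eps_i \varphi(\inr{x_i,t})\Big| \lesssim_q & \sup_{t \in B_2^n} \Big(\sum_{i} |x_i|^2|\inr{x_i,t}|^{2q-2}\Big)^{1/2}
\\
& +\sqrt{\log (em)} \sup_{t \in B_2^n} \Big(\sum_{i} |\inr{x_i,t}|^{2q}\Big)^{1/2}.
\end{align*}
If $\Gamma$ has independent rows $X_i$ and $p \geq \log(en)$, then
$$
\big\| \, \|\Gamma\|_{\ell_2^n \to \ell_q^N}^q \big\|_{L_p} \sim_q M+\sup_{t \in B_2^n} \big\| \, \|\Gamma t\|_{\ell_q^N}^q \big\|_{L_p}.
$$
\end{Corollary}

For an i.i.d.\ sample and $p \geq \log n$ the formula becomes explicit.

\begin{Corollary} \label{cor:iid}
Let $q>2$, let the $X_i$ be copies of $X$ and let $\max\{2,\log n\} \leq p \leq N$. Then
$$
\|Z\|_{L_p} \sim_q M+\sup_{t \in B_2^n} \big(N\E|X|^2|\inr{X,t}|^{2q-2}\big)^{1/2}+\sup_{2 \leq u \leq p} \frac{p}{u}\Big(\frac{N}{p}\Big)^{1/u} d_{qu}^q.
$$
In particular, suppose that $|X|=\sqrt{n}$ almost surely and $p=\log n \geq 2$. Then $\|Z\|_{L_p} \leq A(\sqrt{nN}+n^{q/2})$ for every $N \geq p$ if and only if
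$$
d_{2q-2}^{q-1} \leq A' \quad {\it and} \quad d_{qu}^q \leq A' \, \frac{u}{p}\Big(\frac{p}{n^{q-1}}\Big)^{1/u} n^{q/2} \ \ {\it for \ all} \ 2 \leq u \leq p,
$$
in the sense that the best constants satisfy $A \sim_q A'$.
\end{Corollary}

On the Euclidean ball, weak domination implies strong domination for every dominating measure that lives on a sphere.

\begin{Corollary} \label{cor:domination}
Let $q>2$ and $L \geq 1$. Assume that $|X| \leq a$ and $|X'|=a$ almost surely, and that $Pr(|\inr{X,t}|>Lu) \leq L\, Pr(|\inr{X',t}|>u)$ for all $t \in \R^n$ and $u>0$. If $Z$ and $Z'$ correspond to $N$ independent copies of $X$ and of $X'$, then $\|Z\|_{L_p} \lesssim_{q,L} \|Z'\|_{L_p}$ for every $p \geq 1$.
\end{Corollary}

The chaining part of the proof does not need the Euclidean structure. A norm is called $r$-convex with constant $\kappa$ if for all $t$ and $v$,
\begin{equation} \label{eq:convex}
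\Big\|\frac{t+v}{2}\Big\|^r+\kappa^{-r}\Big\|\frac{t-v}{2}\Big\|^r \leq \frac{\|t\|^r+\|v\|^r}{2}.
\end{equation}
The Euclidean norm is $2$-convex with constant $1$. For $a \in \R^N$ and $u \geq 1$ let
$$
\|a\|_{[u]}=\max\Big\{\sum_i a_ib_i : \ \max_i |b_i| \leq 1, \ \sum_i b_i^2 \leq u\Big\},
$$
which is equivalent to $\|\sum_i \eps_i a_i\|_{L_u}$. Given $x_1,...,x_N \in \R^n$ and $T \subset \R^n$, set $D_u(t)=\|(|\inr{x_i,t}|^q)_{i=1}^N\|_{[u]}$ and
\begin{align*}
G(T) & =\sup_{v \in T} \E \sup_{t \in T} \Big|\sum_{i=1}^N \eps_i |\inr{x_i,v}|^{q-1}\inr{x_i,t}\Big|,
\\
\cE(T) & =\sup_{u \geq 1} \ \inf_{V \subset \R^n, \ |V| \leq 2^u} \ \sup_{t \in T} \ \min_{v \in V} D_u(t-v).
\end{align*}

\noindent{\bf Theorem B.} Let $2 \leq r<q$, and let $T$ be the unit ball of a norm on $\R^n$ that is $r$-convex with constant $\kappa$. Then for all $x_1,...,x_N \in \R^n$,
$$
\E \sup_{t \in T} \Big|\sum_{i=1}^N \eps_i \varphi(\inr{x_i,t})\Big| \sim_{q,r,\kappa} G(T)+\cE(T).
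$$
\vskip0.3cm

Thus, once a linear process has been accounted for, the sum over the levels of the chain may be replaced by a supremum. The strict inequalities $q>2$ and $q>r$ are essential to our arguments, and we make no claim about $q=2$.

Several ingredients come from earlier work. Treating large and small coordinates differently, with norms that change along the chain, is in the spirit of \cite{MP}. The use of the smallest norm in a cell goes back to Talagrand's treatment of ellipsoids and uniformly convex sets \cite{Tal-book}. The entropy estimate draws on Maurey's empirical method \cite{Pis}, the perceptron argument \cite{Nov} and the idea of sample compression \cite{LW}. Maurey's method describes a vector by $m$ sample points and pays $\log N$ for each. The new point is that these can be chosen so that each is correlated with the sum of its predecessors. Naming them then costs $O(m)$ in total, and a logarithm is paid only for the starting direction.

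Section \ref{sec:pre} lists the known facts we use. Section \ref{sec:decomp} contains the chaining argument, and Section \ref{sec:proj} the estimate on $\cE(B_2^n)$ for fixed vectors. In Section \ref{sec:random} the vectors become random, and the results stated above are proved.

\section{Preliminaries} \label{sec:pre}
We write $A \lesssim B$ if $A \leq cB$ for an absolute constant $c$, and $A \sim B$ if $A \lesssim B \lesssim A$. A subscript lists the parameters on which the constant may depend. The cardinality of a finite set $V$ is $|V|$. For a bounded $V \subset \R^N$, let $b(V)=\E \sup_{v \in V}|\sum_i \eps_i v_i|$.

The norm $\|a\|_{[u]}$ is increasing in $u$ and in each $|a_i|$. It is the $\ell_2$ norm for $u=1$ and the $\ell_1$ norm for $u \geq N$. Rescaling $b$ shows that
\begin{equation} \label{eq:scale}
\|a\|_{[Au]} \leq \sqrt{A}\,\|a\|_{[u]} \quad {\rm for} \ A \geq 1.
\end{equation}
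Also, $D_u^{1/q}$ is a seminorm, being a supremum of weighted $\ell_q$ seminorms.

\begin{Theorem} \label{thm:facts}
Let $u \geq 1$ and let $V \subset \R^N$ be bounded.
\begin{description}
\item{1.} {\rm \cite{Hit}} For $a \in \R^N$, $\|\sum_i \eps_i a_i\|_{L_u} \sim \|a\|_{[u]}$.
\item{2.} {\rm \cite{DM}} $\|\sup_{v \in V}|\sum_i \eps_i v_i|\,\|_{L_u} \lesssim b(V)+\sup_{v \in V}\|v\|_{[u]}$.
\item{3.} {\rm (Sudakov minoration, \cite{Tal93,Lat-Sud})} There is $V' \subset V$ with $|V'| \leq 2^u$ such that $\min_{v' \in V'}\|v-v'\|_{[u]} \lesssim b(V)$ for every $v \in V$.
\item{4.} {\rm (Contraction, \cite[Theorem 4.12]{LT})} If $f_i,g_i:\R \to \R$ vanish at $0$ and $|f_i(x)-f_i(y)| \leq |g_i(x)-g_i(y)|$ for all $x,y$, then
$$
\Big\|\sup_{v \in V}\Big|\sum_i \eps_i f_i(v_i)\Big|\Big\|_{L_u} \leq 2\Big\|\sup_{v \in V}\Big|\sum_i \eps_i g_i(v_i)\Big|\Big\|_{L_u}.
$$
\end{description}
\end{Theorem}

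The next two estimates follow from the Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.8]{LT} and Markov's inequality. If $\xi_i$ are independent, symmetric random vectors in a normed space and $\|\xi_i\| \leq B$, then for $u \geq 1$,
\begin{equation} \label{eq:HJ1}
\Big\|\sum_i \xi_i\Big\|_{L_{2u}} \lesssim \Big\|\sum_i \xi_i\Big\|_{L_{u}}+B.
\end{equation}
If $\xi_i$ are independent and nonnegative, $p \geq 1$ and $B=\|\max_i \xi_i\|_{L_p}$, then
\begin{equation} \label{eq:HJ2}
\Big\|\sum_i \xi_i {\bf 1}_{\{\xi_i>8B\}}\Big\|_{L_p} \lesssim B.
\end{equation}

For any nonnegative random variables $(\xi_s)_{s \geq 0}$ and $p \geq 1$,
\begin{equation} \label{eq:max}
\big\|\sup_s \xi_s\big\|_{L_p} \leq 4 \sup_s \|\xi_s\|_{L_{2^sp}}.
\end{equation}
Indeed, if the supremum on the right is $1$, then $\E \xi_s^p{\bf 1}_{\{\xi_s>2\}} \leq 2^{p-2^sp}$, and so $\E \sup_s \xi_s^p \leq 2^{p+1}$.

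Finally, by Khintchine's inequality, $D_1(t) \lesssim G(T)$ for $t \in T$. Suppose that $A \geq 1$ and that for every $u \geq 1$, $T$ is covered by at most $2^{Au}$ translates of $\{D_u \leq L\}$. Then
\begin{equation} \label{eq:cover}
\cE(T) \lesssim \sqrt{A}\,(L+G(T)).
\end{equation}
To see this, apply \eqref{eq:scale}, using the cover at the level $u/A$ when $u \geq A$, and $V=\{0\}$ otherwise.

\section{Decomposition of uniformly convex sets} \label{sec:decomp}
Fix $x_1,...,x_N$, not all zero, and a symmetric convex body $T$ with norm $\|\cdot\|$. Write $G=G(T)$ and $\cE=\cE(T)$. Let $\psi(x)=|x|^q\,{\rm sgn}(x)$ and
$$
\Phi(t)=\sum_i \eps_i \psi(\inr{x_i,t}), \qquad \Lambda=\E \sup_{t \in T}|\Phi(t)|.
$$
We will split every chain into about $\delta^{-r}$ pieces. Each piece is either a single link, or stays within distance $\delta$ of its starting point. The nonlinear part of the process on a piece of the second kind is of the order of $\delta^q \Lambda$, and since $q>r$ these terms can be absorbed.

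\begin{Theorem} \label{thm:chaining}
If $\|\cdot\|$ satisfies \eqref{eq:convex} and $q>r \geq 2$, then $\Lambda \lesssim_{q,r,\kappa} G+\cE$.
\end{Theorem}

\proof
Put $L=G+\cE$, and note that $L>\cE$. For a nonempty, closed, convex $C \subset T$, let $v(C)$ be its point of smallest norm. The midpoint of $v(C)$ and $t \in C$ belongs to $C$, so \eqref{eq:convex} gives
\begin{equation} \label{eq:minnorm}
\|t-v(C)\|^r \leq (2\kappa)^r \big(\|t\|^r-\|v(C)\|^r\big), \qquad t \in C.
\end{equation}

We construct a tree of closed convex sets, starting with $\cC_0=\{T\}$. Let $C \in \cC_s$ and $v=v(C)$. Cover $T$ by at most $2^{2^s}$ translates of $\{D_{2^s} \leq L\}$. By Sudakov minoration, $T$ is also covered by at most $2^{2^s}$ translates of
$$
\big\{t : \|(|\inr{x_i,v}|^{q-1}\inr{x_i,t})_i\|_{[2^s]} \leq cG \big\}.
$$
The children of $C$ are the nonempty intersections of $C$ with one set from each cover, and $\cC_{s+1}$ consists of the children of all the sets in $\cC_s$. Hence $|\cC_s| \leq 2^{2^{s+1}}$.

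If $C \in \cC_s$ and $t,t' \in C$, then $D_{2^s}(t-t') \lesssim_q L$. This follows from the construction and \eqref{eq:scale} when $s \geq 1$, and from $D_1 \lesssim G$ on $T$ when $s=0$. We claim that also
\begin{equation} \label{eq:diam}
\big\|\big(\psi(\inr{x_i,t})-\psi(\inr{x_i,t'})\big)_i\big\|_{[2^s]} \lesssim_q L.
\end{equation}
For $s=0$ this is again the bound on $D_1$. For $s \geq 1$, let $v$ be the point of smallest norm in the parent of $C$, and use
$$
|\psi(a)-\psi(a')| \lesssim_q |z|^{q-1}|a-a'|+|a-z|^q+|a'-z|^q
$$
with $a=\inr{x_i,t}$, $a'=\inr{x_i,t'}$ and $z=\inr{x_i,v}$. The first term is controlled by the second cover. The other two are controlled because $t$, $t'$ and $v$ all belong to the parent.

Let $m$ be an integer for which $\delta=2\kappa m^{-1/r} \leq 1$. For $C \in \cC_s$ define
\begin{align*}
{\cal U}_C & =\max\{|\Phi(v(C'))-\Phi(v(C))| : C' \ {\rm is \ a \ child \ of} \ C\},
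\\
{\cal V}_C & =\sup\{|\Phi(t)-\Phi(v(C))| : t \in C, \ \|t-v(C)\| \leq \delta\}.
\end{align*}
The set $C$ has at most $2^{2^{s+1}}$ children, so \eqref{eq:diam} implies that $\|{\cal U}_C\|_{L_{2^s}} \lesssim_q L$.

For a fixed $a$, the functions $x \mapsto \psi(a+x)-\psi(a)$ and $x \mapsto |a|^{q-1}x+\psi(x)$ are increasing, and the derivative of the first is at most $q2^{q-1}$ times that of the second. Applying contraction on $\delta T$,
$$
\E {\cal V}_C \lesssim_q \delta G+\delta^q \Lambda.
$$
By part 2 of Theorem \ref{thm:facts} and \eqref{eq:diam}, $\|{\cal V}_C\|_{L_{2^s}} \lesssim_q L+\delta^q\Lambda$. Taking the maximum over $\cC_s$ multiplies the bounds on the $L_{2^s}$ norms by at most $4$. Therefore, if ${\cal U}$ and ${\cal V}$ are the suprema over the whole tree, \eqref{eq:max} yields
\begin{equation} \label{eq:UV}
\E({\cal U}+{\cal V}) \lesssim_q L+\delta^q \Lambda.
\end{equation}

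Now fix $t \in T$ and a branch $C_0 \supset C_1 \supset \cdots \supset C_{s_*}$ containing $t$, where $2^{s_*} \geq N$. Let $v_s=v(C_s)$. Then $v_0=0$, and by \eqref{eq:diam}, $|\Phi(t)-\Phi(v_{s_*})| \lesssim_q L$ for every choice of signs.

The sequence $\|v_s\|^r$ is nondecreasing and lies in $[0,1]$. Cutting $[0,1]$ into $m$ intervals of equal length divides $\{0,...,s_*\}$ into at most $m$ blocks of consecutive integers. If $s$ and $s'$ are the first and last elements of a block, then $v_{s'} \in C_s$, and $\|v_{s'}-v_s\| \leq \delta$ by \eqref{eq:minnorm}. Thus $|\Phi(v_{s'})-\Phi(v_s)| \leq {\cal V}$. Passing from one block to the next changes $\Phi$ by at most ${\cal U}$. Hence $|\Phi(v_{s_*})| \leq m({\cal U}+{\cal V})$, and by \eqref{eq:UV},
$$
\Lambda \leq c(q)\big(mL+(2\kappa)^q m^{1-q/r}\Lambda\big).
$$
Since $\Lambda<\infty$ and $q>r$, it remains to take $m=m(q,r,\kappa)$ large enough.
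\endproof

The converse holds for every symmetric convex body.

\begin{Lemma} \label{lemma:converse}
If $q>2$ and $\Lambda'=\E \sup_{t \in T}|\sum_i \eps_i|\inr{x_i,t}|^q|$, then $G+\cE \lesssim_q \Lambda'$.
\end{Lemma}

\proof
The derivative of $x \mapsto |a+x|^q-|a-x|^q$ is $q(q-1)\int_{x-a}^{x+a}|y|^{q-2}dy$. It has a constant sign, and its absolute value is at least $2q|a|^{q-1}$. Apply contraction with $a=\inr{x_i,v}$. Since $v \pm t \in 2T$ for $v,t \in T$, it follows that $G \lesssim_q \Lambda'$.

Next, for real numbers $a,a',z$,
\begin{equation} \label{eq:signs}
|a-a'| \leq 2\Big(\big||a|-|z|\big|+\big||a'|-|z|\big|+\big||a+z|-|a'+z|\big|\Big).
\end{equation}
This is clear if $aa' \geq 0$. Otherwise we may assume that $a,z \geq 0 \geq a'$. Then $|a'+z|=||a'|-z|$ and $|a-a'| \leq (a+z)+||a'|-z|$, which gives \eqref{eq:signs}.

Fix $u \geq 1$ and write $f(t)=(|\inr{x_i,t}|^q)_i$. By Sudakov minoration, $T$ splits into at most $2^u$ classes, each with a center $t_1 \in T$, on which $\|f(t)-f(t_1)\|_{[u]} \lesssim \Lambda'$. Applying it again to the vectors $f(t+t_1)$, each class contains at most $2^u$ points such that every $t$ in the class satisfies $\|f(t+t_1)-f(t'+t_1)\|_{[u]} \lesssim_q \Lambda'$ for one of these points $t'$. Since $||a|-|z||^q \leq ||a|^q-|z|^q|$, \eqref{eq:signs} implies that $D_u(t-t') \lesssim_q \Lambda'$. The claim follows from \eqref{eq:cover} with $A=2$.
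\endproof

\section{Coordinate projections of the Euclidean ball} \label{sec:proj}
The vectors $x_1,...,x_N$ are still fixed. Let $\theta_i=x_i/|x_i|$, with the convention that the normalization of $0$ is $0$, and set
$$
\widehat{\sigma}(x)=\sup_{t \in B_2^n}\Big(\sum_i |x_i|^2|\inr{x_i,t}|^{2q-2}\Big)^{1/2}.
$$
By the Khintchine--Kahane inequality, $G(B_2^n) \sim \widehat{\sigma}(x)$. Fix a positive number $\sigma_0 \geq \widehat{\sigma}(x)$ and $p \geq 1$, and let $p_s=2^sp$.

\begin{Definition} \label{def:flag}
An admissible flag is a sequence of subspaces $\{0\}=H_0 \subset H_1 \subset \cdots$ with $\dim H_s \leq \exp(p_s)$, and with $H_s=\R^n$ for large $s$. We denote by $Q_s$ the orthogonal projection onto $H_s^\perp$. We also fix an orthonormal basis $(e_a)_{a=1}^n$ whose first $\dim H_s$ elements span $H_s$, for every $s$.
\end{Definition}

Directions will be described by words. The weight of a word is large when each of its vectors is correlated with the sum of the previous ones.

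\begin{Definition} \label{def:word}
A word $\omega$ consists of a root $a \in \{1,...,n\}$, distinct indices $i_1,...,i_k \in \{1,...,N\}$, where $k \geq 1$, and nonzero integers $l_1,...,l_k$. Put $w_0=e_a$, let $w_j$ be the normalization of $l_1\theta_{i_1}+\cdots+l_j\theta_{i_j}$, and set $w(\omega)=w_k$. The weight of $\omega$ is
$$
W(\omega)=\frac{1}{2a^2}\prod_{j=1}^k \frac{|x_{i_j}|^2|\inr{x_{i_j},w_{j-1}}|^{2q-2}}{8\,l_j^2\,\sigma_0^2}.
$$
\end{Definition}

Given the first $j-1$ letters, the sum of the $j$-th factor over $i_j$ and $l_j$ is at most $\pi^2/24<1/2$. Hence $\sum_\omega W(\omega) \leq 1$.

Let $D_u^\omega$ be defined like $D_u$, but with the coordinates $i_1,...,i_k$ omitted. Set
$$
\Psi_s=\Big(\sum_\omega W(\omega)\, \big(D^\omega_{p_s}(Q_s w(\omega))\big)^{p_s}\Big)^{1/p_s}, \qquad \Psi=\sup_{s \geq 0}\Psi_s.
$$
When the $x_i$ are independent, $w(\omega)$ is independent of the coordinates on which it is tested. This will make $\Psi$ easy to estimate.

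\begin{Theorem} \label{thm:entropy}
For $q>2$ and every admissible flag,
$$
\cE(B_2^n)+\sup_{t \in B_2^n}D_p(t) \lesssim_q \sigma_0+\Psi.
$$
\end{Theorem}

The first step is to extract, from a vector on which $D_K$ is large, a family of points that are all correlated with their own barycenter.

\begin{Lemma} \label{lemma:cluster}
Let $K \geq 1$ and $\rho \in B_2^n$, and assume that $\lambda=D_K(\rho) \geq 4\sigma_0$. There are a real number $m \in [1,K]$, a unit vector $\tau$, a set $J \subset \{1,...,N\}$, a probability measure $\nu$ on $J$ and nonzero integers $(\ell_i)_{i \in J}$ with the following properties, where $y_i=\theta_i/\ell_i$ and $g_i=|\ell_i||x_i|/\sqrt{m}$.
\begin{description}
\item{1.} $\sum_{i \in J} \nu_iy_i=\tau/\sqrt{m}$, and for $i \in J$, $\inr{y_i,\tau} \geq 1/(2\sqrt{m})$ and $\inr{y_i,\rho} \geq 1/\sqrt{K}$.
\item{2.} For every $A \subset J$, $|\sum_{i \in A}\nu_iy_i| \leq \nu(A)^{1-1/q}/\sqrt{m}$.
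\item{3.} There is $b \in [0,1]^J$ with $\sum_{i \in J} b_i^2 \leq m$, such that for $i \in J$,
$$
\nu_i \lesssim_q b_ig_i^q/\lambda, \qquad b_i \lesssim_q mg_i^q/\lambda.
$$
\end{description}
\end{Lemma}

\proof
Let $u_i=|\inr{x_i,\rho}|^q$, and choose $h \in [0,1]^N$ with $\sum h_i^2 \leq K$ and $\sum h_iu_i=\lambda$. Let $I$ be the set of indices for which
$$
0<h_i \leq 4Ku_i/\lambda \qquad {\rm and} \qquad |\inr{\theta_i,\rho}| \geq 1/\sqrt{K}.
$$
The indices with $u_i<\lambda h_i/(4K)$ contribute at most $\lambda/4$ to $\sum h_iu_i$. Those with $|\inr{\theta_i,\rho}|<1/\sqrt{K}$ contribute at most
$$
K^{-1/2}\sum_i h_i|x_i||\inr{x_i,\rho}|^{q-1} \leq \sigma_0 \leq \lambda/4.
$$
Thus the weights $\mu_i=h_iu_i/\lambda$ satisfy $\mu(I) \geq 1/2$.

For $i \in I$, let $\ell_i$ be $\sqrt{K}\inr{\theta_i,\rho}$ rounded towards zero. Then $|y_i| \leq 1$ and $1 \leq \sqrt{K}\inr{y_i,\rho} \leq 2$. For a nonempty $A \subset I$, the barycenter $z_A=\mu(A)^{-1}\sum_{i \in A} \mu_iy_i$ therefore satisfies $K^{-1/2} \leq |z_A| \leq 1$.

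Let $J$ maximize $\mu(A)|z_A|^q$ over the nonempty $A \subset I$. Put $\nu=\mu/\mu(J)$ on $J$, and write $z_J=\tau/\sqrt{m}$ with $|\tau|=1$. Then $1 \leq m \leq K$, and comparing $J$ with $I$,
$$
\Theta:=\mu(J)(K/m)^{q/2} \geq 1/2.
$$
Comparing $J$ with its subsets gives part 2. For $A=J \setminus \{i\}$, part 2 implies that
$$
1-\nu_i\sqrt{m}\inr{y_i,\tau} \leq (1-\nu_i)^{1-1/q} \leq 1-\nu_i/2,
$$
which completes part 1.

Finally, set $b_i=h_i/(4\Theta) \leq h_i$. Since $h_i^2 \leq 4K\mu_i$ and $K\mu(J) \leq m\Theta$, we have $\sum_{i \in J} b_i^2 \leq m$. Moreover, $u_i \leq 2^q(m/K)^{q/2}g_i^q$, and so
$$
\nu_i=\frac{h_iu_i}{\lambda\mu(J)} \leq \frac{2^{q+2}b_ig_i^q}{\lambda}, \qquad b_i \leq \frac{4Ku_i}{\lambda} \leq \frac{2^{q+2}mg_i^q}{\lambda}.
$$
\endproof

The next lemma is the key step. Apart from the price of the root, a direction correlated with $\tau$ can be described at the cost $\exp(O(m))$.

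\begin{Lemma} \label{lemma:growth}
For $q>2$ there are $\alpha \in (0,1)$, $c_1 \geq 4$ and $c_2$, depending only on $q$, with the following property. In the setting of Lemma \ref{lemma:cluster}, assume that $\lambda \geq c_1\sigma_0$ and that $\gamma=|\inr{e_a,\tau}|>0$. Then there is a set of words $\cG$ with
$$
W(\cG) \geq a^{-2}\gamma^{2q}\exp(-c_2m),
$$
such that for every $\omega \in \cG$:
\begin{description}
\item{1.} $\inr{w(\omega),\rho} \geq \alpha\sqrt{m/K}$ and $\inr{w(\omega),\tau} \geq 2\alpha$.
\item{2.} $D_m^\omega(v) \gtrsim_q \lambda$ for every $v \in B_2^n$ with $\inr{v,\tau} \geq \alpha$.
\end{description}
\end{Lemma}

\proof
For $i \in J$ and $v \in \R^n$,
\begin{equation} \label{eq:xy}
|\inr{x_i,v}|=\sqrt{m}\,g_i|\inr{y_i,v}|.
\end{equation}
In particular, $g_i \leq 2|\inr{x_i,\tau}|$ and $\ell_i^2 \leq 4m$.

We first bound the influence of a set $U \subset J$ with $\sum_{i \in U} \ell_i^2=\beta m$. Since $\nu_i \lesssim_q g_i^q/\lambda$, the Cauchy--Schwarz and H\"older inequalities give
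\begin{align}
\sum_{i \in U}\nu_i|\inr{y_i,v}| & \lesssim_q \frac{1}{\lambda m}\sum_{i \in U}|\ell_i|\,|x_i|\,|\inr{x_i,\tau}|^{q-2}|\inr{x_i,v}| \nonumber
\\
& \leq \frac{\sqrt{\beta m}}{\lambda m}\Big(\sum_i |x_i|^2|\inr{x_i,\tau}|^{2q-4}\inr{x_i,v}^2\Big)^{1/2} \leq \frac{\sigma_0}{\lambda}\sqrt{\frac{\beta}{m}}\,|v|. \label{eq:used}
\end{align}

Let $\eta \in (0,1)$ solve $(3\eta)^{q/2}=\eta/8$, and put $2\alpha=\sqrt{\eta/12}$. We generate a random word with root $a$, in which $l_j=\ell_{i_j}$ and $i_{j+1}$ is drawn from $\nu$ conditioned on a set $A_j$, as follows.

Let $e=\pm e_a$ satisfy $\inr{e,\tau}=\gamma$, and set
$$
A_0=\{i \in J: \inr{y_i,e} \geq \gamma/(2\sqrt{m})\}.
$$
Once $i_1,...,i_j$ have been chosen, put
$$
U_j=\{i_1,...,i_j\}, \qquad \beta_j=\frac{1}{m}\sum_{i \in U_j}\ell_i^2, \qquad v_j=\sum_{i \in U_j}\ell_i\theta_i=\sum_{i \in U_j}\ell_i^2y_i.
$$
Stop if $\beta_j \geq \eta$. Otherwise, let
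$$
A_j=\{i \in J \setminus U_j : \ \beta_j/8 \leq \inr{y_i,v_j} \leq 1\}.
$$
Adding $i \in A_j$ increases $|v_j|^2$ by $\ell_i^2(1+2\inr{y_i,v_j}) \leq 3\ell_i^2$. Hence, by induction and part 1 of Lemma \ref{lemma:cluster},
\begin{equation} \label{eq:invariants}
|v_j|^2 \leq 3\beta_jm, \qquad \inr{v_j,\tau} \geq \beta_j\sqrt{m}/2, \qquad \inr{v_j,\rho} \geq \beta_jm/\sqrt{K}.
\end{equation}

Write $\beta_0=\gamma^2$. We claim that as long as the procedure has not stopped,
\begin{equation} \label{eq:Aj}
\nu(A_j) \geq \beta_j/8, \qquad {\rm and} \qquad |\inr{x_i,w_j}| \geq g_i\sqrt{\beta_j}/14 \ \ {\rm for} \ i \in A_j.
\end{equation}
The second assertion follows from \eqref{eq:xy}, the definition of $A_j$ and \eqref{eq:invariants}. For the first, note that $\sum_{i \in A_0}\nu_i\inr{y_i,e} \geq \gamma/(2\sqrt{m})$. By part 2 of Lemma \ref{lemma:cluster}, $\nu(A_0)^{1-1/q} \geq \gamma/2$, and so $\nu(A_0) \geq \gamma^2/4$.

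When $j \geq 1$, \eqref{eq:invariants} gives
$$
\sum_{i \in J}\nu_i\inr{y_i,v_j}=\inr{\tau,v_j}/\sqrt{m} \geq \beta_j/2.
$$
Each of the three kinds of indices excluded from $A_j$ contributes at most $\beta_j/8$ to $\sum_i \nu_i\max\{\inr{y_i,v_j},0\}$. This is obvious for those with $\inr{y_i,v_j}<\beta_j/8$. For $U_j$ it follows from \eqref{eq:used} and \eqref{eq:invariants}, if $c_1$ is large enough. For $B=\{i \in J:\inr{y_i,v_j}>1\}$, the contribution $\Sigma$ satisfies $\nu(B) \leq \Sigma$. Part 2 of Lemma \ref{lemma:cluster} then shows that $\Sigma \leq \sqrt{3\beta_j}\,\Sigma^{1-1/q}$, that is,
$$
\Sigma \leq (3\beta_j)^{q/2} \leq \beta_j/8,
$$
because $\beta_j<\eta$ and $q>2$. Therefore $\nu(A_j) \geq \sum_{i \in A_j}\nu_i\inr{y_i,v_j} \geq \beta_j/8$, proving \eqref{eq:Aj}.

The procedure is thus well defined. Since $\beta_j \geq j/m$ for $j \geq 1$, it stops after $k \leq 2m$ steps, and $\eta \leq \beta_k \leq 5$. Let $\cG$ be the set of its possible outcomes.

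By part 3 of Lemma \ref{lemma:cluster}, $\nu_i \lesssim_q mg_i^{2q}/\lambda^2=\ell_i^2|x_i|^2g_i^{2q-2}/\lambda^2$. Together with \eqref{eq:Aj}, this bounds the transition probabilities:
$$
\frac{\nu_i}{\nu(A_j)} \leq \frac{c(q)\,\ell_i^4}{\beta_j^q} \cdot \frac{|x_i|^2|\inr{x_i,w_j}|^{2q-2}}{8\,\ell_i^2\,\sigma_0^2}, \qquad i \in A_j.
$$
Moreover,
$$
\prod_{j=1}^k \ell_{i_j}^4 \leq \exp(2\beta_km) \leq e^{10m}, \qquad \prod_{j=1}^{k-1}\frac{1}{\beta_j} \leq \frac{m^{k-1}}{(k-1)!} \leq e^m.
$$
So the probability of an outcome $\omega$ is at most $a^2\gamma^{-2q}\exp(c_2m)W(\omega)$. Summing over $\cG$ gives the lower bound on $W(\cG)$.

Assertion 1 follows from \eqref{eq:invariants} and $\beta_k \geq \eta$. If $v \in B_2^n$ and $\inr{v,\tau} \geq \alpha$, then by \eqref{eq:used}, for $c_1$ large enough,
$$
\sum_{i \in J \setminus U_k}\nu_i\sqrt{m}\,|\inr{y_i,v}| \geq \alpha/2.
$$
Jensen's inequality, part 3 of Lemma \ref{lemma:cluster} and \eqref{eq:xy} now yield
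$$
(\alpha/2)^q \lesssim_q \frac{1}{\lambda}\sum_{i \in J \setminus U_k}b_i|\inr{x_i,v}|^q \leq \frac{D_m^\omega(v)}{\lambda}.
$$
\endproof

\noindent{\bf Proof of Theorem \ref{thm:entropy}.}
Set $L=c_3(\sigma_0+\Psi)$, where $c_3=c_3(q) \geq c_1$ will be chosen shortly. Suppose that $K \geq 1$, $\rho \in B_2^n$ and $\lambda=D_K(\rho)>L$. Let $m$ and $\tau$ be given by Lemma \ref{lemma:cluster}.

Let $s$ be the largest integer with $|\tau-Q_s\tau| \leq \alpha$. The projection of $\tau$ onto $H_{s+1}$ has norm larger than $\alpha$, so there is $a \leq \exp(2p_s)$ with $|\inr{e_a,\tau}| \geq \alpha\exp(-p_s)$. For this root, Lemma \ref{lemma:growth} gives a set $\cG$ with
$$
W(\cG) \geq \exp(-c_4\max\{m,p_s\}), \qquad c_4=c_4(q).
$$
Every $\omega \in \cG$ satisfies $\inr{Q_sw(\omega),\tau} \geq \alpha$. If $m \leq p_s$, assertion 2 of that lemma shows that $\Psi_s \gtrsim_q \lambda$, which is impossible when $c_3$ is large enough. Hence
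$$
p \leq p_s<m \leq K.
$$
In particular $K \neq p$, and so $D_p \leq L$ on $B_2^n$. Also, taking $k=\lfloor m \rfloor$ and using assertion 1, we have found an integer $k \geq 1$ for which
\begin{equation} \label{eq:step}
W\big\{\omega: \inr{w(\omega),\rho} \geq \alpha\sqrt{k/K}\big\} \geq \exp(-2c_4k).
\end{equation}

We turn \eqref{eq:step} into a covering estimate. Fix $K$. Give the pair $(k,\omega)$ the mass $2^{-k}W(\omega)$, and let $\Pi_1$ be the image of this measure under $(k,\omega) \mapsto \alpha\sqrt{k/K}\,w(\omega)$. The measure
$$
\Pi=\sum_{j \geq 0}2^{-j-1}\Pi_1^{*j}
$$
has mass at most $1$ and satisfies $\Pi=\frac12\delta_0+\frac12\Pi_1*\Pi$. With $c_5=(2c_4+2)/\alpha^2$, we claim that for $\rho \in B_2^n$,
\begin{equation} \label{eq:ball}
\Pi\{v : D_K(\rho-v) \leq L\} \geq \tfrac12\exp(-c_5K|\rho|^2).
\end{equation}
The proof is by induction on $\lfloor K|\rho|^2/\alpha^2\rfloor$. If $D_K(\rho) \leq L$, the atom at $0$ suffices. Otherwise, for each word in \eqref{eq:step}, the vector $\rho'=\rho-\alpha\sqrt{k/K}\,w(\omega)$ satisfies $|\rho'|^2 \leq |\rho|^2-\alpha^2k/K$. By the induction hypothesis, the left-hand side of \eqref{eq:ball} is at least
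$$
2^{-k-1}e^{-2c_4k}\cdot\tfrac12\exp(-c_5K|\rho|^2+c_5\alpha^2k),
$$
which proves the claim.

If the pairwise differences of a family of points $\rho \in B_2^n$ satisfy $D_K>2^qL$, then the corresponding sets in \eqref{eq:ball} are disjoint. Such a family has at most $2\exp(c_5K)$ elements. A maximal one gives a cover of $B_2^n$ by translates of $\{D_K \leq 2^qL\}$, and \eqref{eq:cover} shows that $\cE(B_2^n) \lesssim_q L$.
\endproof

\section{Estimates for a random sample} \label{sec:random}
In the first two parts of this section, $Y_1,...,Y_N$ are any bounded, independent random vectors, not all of them almost surely zero. Let $S(t)=\sum_i\eps_i|\inr{Y_i,t}|^q$, let $\sigma$ be as in \eqref{eq:sigma}, and write $\widehat{\sigma}=\widehat{\sigma}(Y_1,...,Y_N)$.

\subsection{The upper estimate}
Given $p \geq 1$ and a non-random admissible flag, put
$$
R^*=\sup_{s \geq 0}\ \sup_{t \in H_s^\perp \cap B_2^n}\|S(t)\|_{L_{p_s}}, \qquad Z_Y=\sup_{t \in B_2^n}\Big|\sum_i\eps_i\varphi(\inr{Y_i,t})\Big|.
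$$

\begin{Lemma} \label{lemma:random}
For $q>2$, $\|Z_Y\|_{L_p} \lesssim_q \|\widehat{\sigma}\|_{L_p}+\sigma+R^*$.
\end{Lemma}

\proof
Condition on the $Y_i$ and take $\sigma_0=\max\{\widehat{\sigma},\sigma\}$. By parts 2 and 4 of Theorem \ref{thm:facts}, Theorem \ref{thm:chaining} and Theorem \ref{thm:entropy},
$$
(\E_\eps Z_Y^p)^{1/p} \lesssim_q G(B_2^n)+\cE(B_2^n)+\sup_{t \in B_2^n}D_p(t) \lesssim_q \sigma_0+\Psi.
$$
In view of \eqref{eq:max}, it suffices to show that $\|\Psi_s\|_{L_{p_s}} \lesssim R^*$.

Let $\overline{W} \geq W$ be the weight obtained by replacing $\sigma_0$ with $\sigma$. The indices of a word are distinct, so $Y_{i_j}$ is independent of the vectors that determine $w_0,...,w_{j-1}$. Thus, conditionally on those vectors, the expected sum of the $j$-th factor of $\overline{W}$ over $i_j$ and $l_j$ is at most $1/2$. Summing from the last letter backwards, $\sum_\omega \E\overline{W}(\omega) \leq 1$.

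Now fix $\omega$ and condition on $Y_{i_1},...,Y_{i_k}$. Then $\overline{W}(\omega)$ and $t=Q_sw(\omega) \in H_s^\perp \cap B_2^n$ are fixed, while the other $Y_i$ keep their distribution. By part 1 of Theorem \ref{thm:facts}, the conditional $L_{p_s}$ norm of $D_{p_s}^\omega(t)$ is at most a constant multiple of the $L_{p_s}$ norm of $S(t)$ with the terms $i_1,...,i_k$ deleted. Deleting independent symmetric terms does not increase this norm. Hence
$$
\E\Psi_s^{p_s} \leq (cR^*)^{p_s}\sum_\omega\E\overline{W}(\omega) \leq (cR^*)^{p_s}.
$$
\endproof

The random quantity $\widehat{\sigma}^2$ is itself an empirical moment, of order $2q-2>2$. It can therefore be removed by a second application of the lemma.

\begin{Theorem} \label{thm:upper}
If $q>2$ and $|Y_i|^q \leq B$ for every $i$, then $\|Z_Y\|_{L_p} \lesssim_q B+\sigma+R^*$.
\end{Theorem}

\proof
Let $\tilde{q}=2q-2$ and $\tilde{Y}_i=|Y_i|^{1/(q-1)}Y_i$. For $t \in B_2^n$,
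\begin{align*}
|\inr{\tilde{Y}_i,t}|^{\tilde{q}} & =|Y_i|^2|\inr{Y_i,t}|^{2q-2} \leq B|\inr{Y_i,t}|^q,
\\
|\tilde{Y}_i|^2|\inr{\tilde{Y}_i,t}|^{2\tilde{q}-2} & \leq B^2|Y_i|^2|\inr{Y_i,t}|^{2q-2}.
\end{align*}
So, for the same flag, each of the parameters $\widehat{\sigma}$, $\sigma$ and $R^*$ of $(\tilde{Y}_i,\tilde{q})$ is at most $B$ times the corresponding parameter of $(Y_i,q)$. By symmetrization and Lemma \ref{lemma:random},
$$
\|\widehat{\sigma}\|_{L_p}^2 \leq \Big\|\sup_{t \in B_2^n}\sum_i|\inr{\tilde{Y}_i,t}|^{\tilde{q}}\Big\|_{L_p} \leq \sigma^2+c(q)B\big(\|\widehat{\sigma}\|_{L_p}+\sigma+R^*\big).
$$
It follows that $\|\widehat{\sigma}\|_{L_p} \lesssim_q B+\sigma+R^*$. Insert this in Lemma \ref{lemma:random}.
\endproof

\subsection{The lower estimate}
If large moments persist in every subspace of moderate codimension, then there are many almost independent variables $S(t)$ with large moments, and one of them is likely to be large. Write $S^*=\sup_{t \in B_2^n}|S(t)|$.

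\begin{Lemma} \label{lemma:lower}
There is an absolute constant $c_1 \geq 1$ with the following property. If $|Y_i|^q \leq B$ for every $i$ and $u \geq 2$ is an even integer, there is a subspace $F$ of codimension at most $\exp(c_1u)$ for which
$$
\sup_{t \in F \cap B_2^n}\|S(t)\|_{L_u} \leq B+\sigma+24\,\E S^*.
$$
\end{Lemma}

\proof
Denote the right-hand side by $A$, and assume that there is no such subspace. By homogeneity, every subspace of codimension at most $\exp(c_1u)$ contains some $t \in B_2^n$ with $\|S(t)\|_{L_u}=A$. By \eqref{eq:HJ1}, such a point satisfies $\|S(t)\|_{L_{2u}}+B \leq c_0A$ for an absolute constant $c_0 \geq 1$. Put $m=\lceil c_0^{2u}\rceil$ and $K=\lceil u^4c_0^{4u}\rceil$, and choose $c_1$ so that $mK \leq \exp(c_1u)$.

For $t \in B_2^n$, the nonnegative quadratic form
$$
P_t(t')=\sum_i\E|\inr{Y_i,t}|^{2q-2}\inr{Y_i,t'}^2
$$
has trace at most $\sigma^2$. Hence $P_t(t') \leq \sigma^2|t'|^2/K$ on a subspace of codimension at most $K$. For $t' \in B_2^n$ in that subspace, by the Cauchy--Schwarz inequality,
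\begin{equation} \label{eq:overlap}
\sum_i\E|\inr{Y_i,t}|^q|\inr{Y_i,t'}|^q \leq \big(P_t(t')P_{t'}(t)\big)^{1/2} \leq \sigma^2/\sqrt{K}.
\end{equation}
We may therefore select successively $t_1,...,t_m \in B_2^n$, with $\|S(t_j)\|_{L_u}=A$, so that every two of them satisfy \eqref{eq:overlap}.

Let $t,t'$ be two of these points, and expand $\E S(t)^uS(t')^u$ as a sum over pairs of $u$-tuples of indices. Every term is nonnegative. The pairs of disjoint tuples contribute at most $\E S(t)^u\,\E S(t')^u=A^{2u}$. The others contribute at most
$$
u^2\sum_i\E\Big[|\inr{Y_i,t}|^q|\inr{Y_i,t'}|^q\,S(t)^{u-1}S(t')^{u-1}\Big].
$$
In the $i$-th term, bound $|S|$ by $|S^{(i)}|+B$, where $S^{(i)}$ is the sum without its $i$-th summand. By independence, H\"older's inequality and \eqref{eq:overlap}, the last display is at most $u^2\sigma^2K^{-1/2}(c_0A)^{2u-2} \leq A^{2u}$.

Thus $f=m^{-1}\sum_j(S(t_j)/A)^u$ satisfies $\E f=1$ and $\E f^2 \leq c_0^{2u}/m+2 \leq 3$. By the Paley--Zygmund inequality, $f \geq 1/2$ with probability at least $1/12$, and on that event $S^* \geq A/2$. Hence $24\,\E S^* \geq A$, which is impossible since $\sigma>0$.
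\endproof

\subsection{Proofs of Theorems A and B}

\noindent{\bf Proof of Theorem A.}
Let $Y_i$ be the truncated vectors from the introduction, and let $B=8M$. Conditionally on the $X_i$, Jensen's inequality gives $\E_\eps Z \geq \max_i|X_i|^q$, so $M \leq \|Z\|_{L_p}$. By \eqref{eq:HJ2},
$$
\|Z\|_{L_p} \leq \|Z_Y\|_{L_p}+cM.
$$
We may assume that the $Y_i$ are not all almost surely zero, since otherwise the proof is complete.

For the upper bound, let $k_s=\lfloor\exp(p_s-p)\rfloor$ for $s \geq 1$, so that $p+\log(k_s+1) \geq p_s$. There is a subspace $F_s$ of codimension at most $k_s$ such that $\|S(t)\|_{L_{p_s}} \leq 2R$ on $F_s \cap B_2^n$. If $k_s \geq n$, take $F_s=\{0\}$. Set $H_s=F_1^\perp+\cdots+F_s^\perp$. Since $\sum_{j \leq s}k_j \leq \exp(p_s)$, this is an admissible flag. Using the term $k=0$ in $R$ for the level $s=0$, we see that $R^* \leq 2R$. The upper bound now follows from Theorem \ref{thm:upper}.

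For the lower bound, contraction gives $\|S^*\|_{L_p} \leq 2\|Z\|_{L_p}$. By Lemma \ref{lemma:converse}, $\widehat{\sigma} \lesssim_q \E_\eps S^*$. Hence, by \eqref{eq:HJ1},
$$
\sigma \leq \|\widehat{\sigma}\|_{L_2} \lesssim_q \|S^*\|_{L_2} \lesssim \E S^*+M \lesssim \|Z\|_{L_p}.
$$

It remains to bound $R$. Fix $k$, put $v=p+\log(k+1)$, and let $c_1$ be the constant of Lemma \ref{lemma:lower}. If $\log(k+1) \leq (2c_1+1)p$, then $v \lesssim p$. A bounded number of applications of \eqref{eq:HJ1} shows that $\|S(t)\|_{L_v} \lesssim \|S^*\|_{L_p}+M$ for all $t \in B_2^n$.

Otherwise, let $u$ be the largest even integer with $\exp(c_1u) \leq k$. Then $u \geq 2$ and $v \lesssim u$. Lemma \ref{lemma:lower} and \eqref{eq:HJ1} provide a subspace $F$ of codimension at most $k$ such that $\|S(t)\|_{L_v} \lesssim M+\sigma+\E S^*$ on $F \cap B_2^n$. In both cases the bound is at most $c(q)\|Z\|_{L_p}$.
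\endproof

\noindent{\bf Proof of Corollary \ref{cor:khintchine}.}
For the first part, pass to the span of the $x_i$, which has dimension at most $m$, and apply Theorem A with $X_i=x_i$ and $p=1$. Here $M \leq \sigma$, and $R$ is bounded using Khintchine's inequality.

For the second part the lower bound is obvious. If $p \geq \log n$, then by \eqref{eq:HJ1},
\begin{equation} \label{eq:Rlarge}
R \lesssim M+\sup_{t \in B_2^n}\|S(t)\|_{L_p}.
\end{equation}
Let $A=\sup_{t \in B_2^n}\|\,\|\Gamma t\|_{\ell_q^N}^q\|_{L_p}$. Then $R \lesssim M+A$ and $\sigma^2 \leq 8MA$. By symmetrization, the left-hand side is at most $A+2\|Z\|_{L_p}$, and Theorem A applies.
\endproof

\noindent{\bf Proof of Corollary \ref{cor:iid}.}
By Theorem A and \eqref{eq:Rlarge}, $\|Z\|_{L_p} \lesssim_q M+\sigma+\sup_{t \in B_2^n}\|S(t)\|_{L_p}$. Removing the truncation can only increase the last two terms. The untruncated terms are still at most $c(q)\|Z\|_{L_p}$. This is clear for the last one, and for $\sigma$ it follows from Lemma \ref{lemma:converse}, because $p \geq 2$.

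Lata{\l}a's formula \cite{Lat-mom} states that for i.i.d.\ symmetric variables and $2 \leq p \leq N$,
$$
\Big\|\sum_{i=1}^N\xi_i\Big\|_{L_p} \sim \sup_{2 \leq u \leq p}\frac{p}{u}\Big(\frac{N}{p}\Big)^{1/u}\|\xi_1\|_{L_u}.
$$
This gives the first assertion. For the second, observe that for $u \geq 2$,
$$
\sqrt{nN}+n^{q/2} \geq n^{q/2}(N/n^{q-1})^{1/u},
$$
and that both sides, as well as $\sqrt{nN}$, are equivalent to $n^{q/2}$ when $N=\lceil n^{q-1}\rceil$. The term $M=n^{q/2}$ is harmless, since $d_{2q-2} \geq d_2 \geq 1$.
\endproof

\noindent{\bf Proof of Corollary \ref{cor:domination}.}
Denote the parameters of $X'$ by primes. The truncation does not affect $X'$, and $M \leq M'=a^q$. Integrating the tails, $\sigma^2 \leq L^{2q-1}\sigma'^2$. If $\xi_i$ and $\xi_i'$ are two sequences of independent symmetric variables with $Pr(|\xi_i|>u) \leq L\,Pr(|\xi_i'|>u)$ for all $u>0$, then $\|\sum\xi_i\|_{L_v} \leq L\|\sum\xi_i'\|_{L_v}$ for every $v \geq 1$ \cite[Lemma 4.6]{LT}. Hence $R \leq L^{q+1}R'$, and the claim follows from the two sides of Theorem A.
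\endproof

\noindent{\bf Proof of Theorem B.}
In the notation of Section \ref{sec:decomp}, the expectation in question is $\Lambda$ or $\Lambda'$, according to the choice of $\varphi$. By Lemma \ref{lemma:converse}, contraction and Theorem \ref{thm:chaining},
$$
G+\cE \lesssim_q \Lambda' \leq 2\Lambda \lesssim_{q,r,\kappa} G+\cE.
$$
\endproof

{\footnotesize
\begin{thebibliography}{99}
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. 23 (2010), 535--561.
\bibitem{ACS} O. Al-Ghattas, J. Chen, D. Sanz-Alonso, Sharp concentration of simple random tensors, arXiv:2502.16916.
\bibitem{BY} Z. D. Bai, Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993), 1275--1294.
\bibitem{DM} S. J. Dilworth, S. J. Montgomery-Smith, The distribution of vector-valued Rademacher series, Ann. Probab. 21 (1993), 2046--2052.
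\bibitem{Fang} Y. Fang, Dimension-free spectral norm bound for weighted Rademacher matrices, preprint, 2026.
\bibitem{GR} O. Gu\'edon, M. Rudelson, $L_p$-moments of random vectors via majorizing measures, Adv. Math. 208 (2007), 798--823.
\bibitem{Hit} P. Hitczenko, Domination inequality for martingale transforms of a Rademacher sequence, Israel J. Math. 84 (1993), 161--178.
\bibitem{Lat-mom} R. Lata{\l}a, Estimation of moments of sums of independent real random variables, Ann. Probab. 25 (1997), 1502--1513.
\bibitem{Lat-Sud} R. Lata{\l}a, Sudakov minoration principle and supremum of some processes, Geom. Funct. Anal. 7 (1997), 936--953.
\bibitem{LHY} R. Lata{\l}a, R. van Handel, P. Youssef, The dimension-free structure of nonhomogeneous random matrices, Invent. Math. 214 (2018), 1031--1080.
\bibitem{LS} R. Lata{\l}a, W. \'Swi\k{a}tkowski, Norms of randomized circulant matrices, Electron. J. Probab. 27 (2022), paper 80.
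\bibitem{LT} M. Ledoux, M. Talagrand, {\it Probability in Banach spaces}, Springer, 1991.
\bibitem{LW} N. Littlestone, M. Warmuth, Relating data compression and learnability, manuscript, 1986.
\bibitem{LP} K. Lucca, L. Pesenti, Norm bounds for sparse random tensors and spectral gap of random hypergraphs, arXiv:2607.07308.
\bibitem{Mel} R. Meller, Two-sided estimates for the spectral norm of matrices with independent entries, arXiv:2612.28522.
\bibitem{Men} S. Mendelson, On weakly bounded empirical processes, Math. Ann. 340 (2008), 293--314.
\bibitem{MP} S. Mendelson, G. Paouris, On generic chaining and the smallest singular value of random matrices with heavy tails, J. Funct. Anal. 262 (2012), 3775--3811.
\bibitem{Nov} A. Novikoff, On convergence proofs on perceptrons, Proc. Symposium on the Mathematical Theory of Automata, 1962, 615--622.
\bibitem{ORT} R. I. Oliveira, Z. F. Rico, P. Thompson, Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination, arXiv:2609.00675.
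\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Expos\'e V.
\bibitem{Rud} M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164 (1999), 60--72.
\bibitem{SV} N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\eps$ moments, Ann. Probab. 41 (2013), 3081--3111.
\bibitem{Tal93} M. Talagrand, Regularity of infinitely divisible processes, Ann. Probab. 21 (1993), 362--432.
\bibitem{Tal-book} M. Talagrand, {\it The generic chaining}, Springer, 2005.
\bibitem{Tik} K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, Int. Math. Res. Not. (2018), 6254--6289.
\bibitem{Ver} R. Vershynin, Approximating the moments of marginals of high-dimensional distributions, Ann. Probab. 39 (2011), 1591--1606.
\bibitem{Zh} N. Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, Electron. J. Probab. 29 (2024).
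\end{thebibliography}
}
\end{document}
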